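\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cR}{\mathcal R}\newcommand{\cD}{\mathcal D}\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}\newcommand{\cP}{\mathcal P}\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}\newcommand{\cA}{\mathcal A}\newcommand{\EE}{\mathbb E}
\newcommand{\Gap}{\mathrm{Gap}}\newcommand{\KL}{\mathrm{KL}}\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Curv}{\mathrm{Curv}}\newcommand{\Des}{\mathrm{Des}}
\newcommand{\rs}{r^{\star}}\newcommand{\hpi}{\widehat\pi}\newcommand{\bC}{\overline C}
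\newcommand{\pref}{\pi^{\mathrm{ref}}}\newcommand{\pbase}{\pi^{\mathrm{base}}}
\newcommand{\sfa}{\mathsf a}\newcommand{\sfb}{\mathsf b}
\newcommand{\sfc}{\mathsf c}\newcommand{\sfo}{\mathsf o}
\DeclareMathOperator*{\argmax}{argmax}

\title{Mitigating Overoptimization in RLHF at the Minimax Rate:\\
Multiscale Tests Outperform Likelihood Pessimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu et al.\ (2024) bound the suboptimality of an adversarially regularized RLHF algorithm by
$O(e^{2R}(C^2+1)\sqrt{\log\cN/N})$ plus a KL term. Here $N$ is the number of comparisons, $R$ is the reward range, $C$ is a partial coverage coefficient, and $\cN$ is a covering number of the reward class at a radius below $1/N$.
We constrain the adversary by tests at many scales instead of by the likelihood.
Under the same assumptions, this yields the factor $e^{R/2}C$, no KL term, and a free choice of the covering radius.
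Our main finding is that the radius can be as large as the target accuracy itself, without being amplified by $C$, when the class is convex and the true reward is not on its boundary, or more generally when coverage holds on the span of the class.
For classes of metric entropy $u^{-p}$ with $p\neq2$, we prove that the minimax suboptimality under span coverage is
\[
\big(C^2e^R/N\big)^{\frac1{2+p}}+C\big(e^R/N\big)^{\frac2{2+p}}+CN^{-\frac1p},
\]
whereas it is $C(e^R/N)^{1/(2+p)}$ under the original coefficient and no further structure. Both rates are truncated at one and are exact up to constants depending only on $p$. One algorithm attains both without knowing $C$.
The objective of Liu et al.\ cannot attain the faster rate under any tuning, even on convex classes, and neither can pessimism over a likelihood confidence set.
\end{abstract}

\tableofcontents

\section{Introduction}

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons and then trains a policy against it \citep{christiano,ouyang}. Where comparisons are scarce the fitted reward is unreliable, and the policy can exploit its errors. This is known as \emph{overoptimization} \citep{gao}. The usual theoretical remedy is pessimism, which scores a policy by an unfavorable reward model among those that explain the data.

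With general function approximation, explaining the data has typically meant having high likelihood. \citet{liu} add the likelihood loss to the adversary's objective and derive Regularized Preference Optimization (RPO) from it. Their main theorem states that, with probability $1-\delta$, the output $\hpi$ satisfies
\begin{equation}\label{eq:source}
\Gap^\pi(\hpi)\lesssim e^{2R}\big(C(\pi)^2+1\big)\sqrt{\frac{\log(\cN_\varepsilon/\delta)}N}+\frac{\EE_{d_0}\KL(\pi\|\pref)}{\sqrt N},\qquad \varepsilon=\frac1{6(1+e^R)N},
\end{equation}
where $C(\pi)$ measures how well the data cover the comparator $\pi$, and $\cN_\varepsilon$ is the sup-norm covering number of the reward class. \citet{zhan} use a likelihood constraint and obtain the factor $e^RC(\pi)$, with a bracketing number at radius $1/N$.

Such a fine radius is costly for rich classes. If $\log\cN_u\asymp u^{-p}$, then \eqref{eq:source} scales as $N^{(p-1)/2}$. It is therefore vacuous for Lipschitz rewards, one of the two examples of convex classes given by \citet{liu}. The classical repair is to discretize at a coarser radius $u$. But the change of measure multiplies the discretization error by $C$, so accuracy $\epsilon$ calls for $u\approx\epsilon/C$ and about $(C/\epsilon)^{2+p}$ comparisons. The cost of poor coverage then grows with the richness of the class. This leads to our question:
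\begin{center}
\emph{What is the true joint cost of partial coverage and reward complexity,\\ and does likelihood-based pessimism attain it?}
\end{center}

\subsection{Our Contributions}

\paragraph{A stronger guarantee under general function approximation.}
Theorem~\ref{thm:main} gives two bounds for one algorithm, under the assumptions of \eqref{eq:source}. The first improves \eqref{eq:source} for every reward class. In the second, which is our main result, the discretization error is \emph{not} multiplied by the coverage coefficient. That bound measures coverage on the span of the class. For a convex class and a true reward off its boundary, this is exactly the coefficient $C(\pi)$ of \eqref{eq:source}. For $p<2$, the number of comparisons drops from $e^R(C/\epsilon)^{2+p}$ to $e^RC^2/\epsilon^{2+p}$.

\paragraph{Matching lower bounds.}
For every $p\ne2$, both bounds are minimax optimal jointly in $N$, $C$ and $R$, with no logarithmic gap (Theorem~\ref{thm:minimax}). For $p>2$ the faster rate has three terms. They come from label noise, from the curvature of the Bradley--Terry link, and from not knowing the data distribution. Table~\ref{tab} summarizes the rates.

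\paragraph{A separation from likelihood-based pessimism.}
On a convex class, the algorithms of \citet{liu} and \citet{zhan} can be stuck at the slower rate for all values of their hyperparameters (Theorem~\ref{thm:sep}). There are instances where their gap stays constant while ours decays polynomially in $N$. So the improvement cannot come from a better analysis of those algorithms.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Result & Coverage & Suboptimality\\
\midrule
\citet{liu} & $C(\pi)\le C$ & $e^{(2+p/2)R}C^2N^{(p-1)/2}+\KL/\sqrt N$\\
\citet{zhan} & $C(\pi)\le C$ & $e^{R}CN^{(p-1)/2}$\\
This work, optimal & $C(\pi)\le C$ & $C(e^R/N)^{1/(2+p)}$\\
This work, $p<2$, optimal & $\bC(\pi)\le C$ & $(C^2e^R/N)^{1/(2+p)}$\\
This work, $p>2$, optimal & $\bC(\pi)\le C$ & $(C^2e^R/N)^{1/(2+p)}+C(e^R/N)^{2/(2+p)}+CN^{-1/p}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for $\log\cN_u\le u^{-p}$, $C\ge1$ and constant $\delta$. The coefficients $C(\pi)$ and $\bC(\pi)$ coincide for a convex class with an inner true reward (Proposition~\ref{prop:inner}).}\label{tab}
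\end{table}

\subsection{Related Works}

\paragraph{Offline RLHF theory.}
\citet{zhu} analyze pessimism for linear rewards. \citet{zhan} treat general classes and introduce the coverage coefficient and the baseline subtraction that we use. Their lower bound concerns a density ratio and the sample size, and does not involve the entropy or the reward range. \citet{huang} obtain single-policy guarantees for finite policy classes by $\chi^2$-regularization, and \citet{barla} dispense with knowledge of the data distribution in the tabular case. Both measure coverage by density ratios, which can be infinite when our coefficients are finite.

\paragraph{Covariate shift and offline bandits.}
Two works on regression are closest to our main finding. For kernel classes and bounded density ratios, \citet{ma} show that the density ratio merely divides the sample size in the optimal rate, and that constrained least squares misses this rate. Theorem~\ref{thm:sep} is in the same spirit. \citet{amortila} prevent a density ratio from amplifying sup-norm misspecification, by means of a quantile bound on the error. Our Lemma~\ref{lem:tails} is a multiscale Bradley--Terry version of that bound. They also point out that amplification is unavoidable for misspecified models when coverage is defined through the function class. We work with such a coefficient, so we cannot simply treat a cover as a misspecified model. For offline bandits with observed rewards, a recent preprint \citep{dem} characterizes complexity through covers of good actions. Our subject is the explicit dependence on coverage and metric entropy under preference feedback.

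\paragraph{Testing and functional estimation.}
Estimation by tests between convex sets goes back to \citet{lecam} and \citet{birge}. Our pairwise test is of their type; see also \citet{gjn}. Controlling a linear functional by its Riesz representer and a multiplier process is familiar from minimax linear estimation \citep{hw}. Using a preliminary fit to make a nonlinearity second order is standard in semiparametric statistics. The lower bounds use Assouad's method and $\chi^2$ bounds for mixtures \citep{tsybakov}. What we add is a single confidence set that combines these ideas for all policies at once, and the exact rates that follow.

\section{Preliminaries of RLHF}

We keep the setting of \citet{liu}. A policy maps a prompt $x\in\cX$ to a distribution over responses in $\cA$. The class $\Pi$ consists of all policies supported within the support of a reference policy $\pref$.

\paragraph{Preference model.}
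For $z=(x,a^1,a^0)$ and $\varphi:\cX\times\cA\to\mathbb R$, write $\Delta\varphi(z)=\varphi(x,a^1)-\varphi(x,a^0)$. Under reward $r$, the label $y\in\{0,1\}$ equals one with probability $\sigma(\Delta r(z))$, where $\sigma(t)=1/(1+e^{-t})$.

\paragraph{Learning protocol.}
The dataset $\cD$ holds $N\ge2$ independent pairs $(z_i,y_i)$, with $z_i\sim\mu$ and labels generated by $\rs$. The learner knows a reward class $\cR$, a prompt distribution $d_0$, the policy $\pref$ and a baseline policy $\pbase$. It knows neither $\mu$ nor $\rs$.

\paragraph{Performance metric.}
Let $J(\pi)=\EE_{x\sim d_0,a\sim\pi(\cdot|x)}[\rs(x,a)]$, and define
\[
A_\varphi(\pi)=\EE_{x\sim d_0,\,a^1\sim\pi(\cdot|x),\,a^0\sim\pbase(\cdot|x)}[\Delta\varphi(z)],\qquad
\Gap^\pi(\hpi)=J(\pi)-J(\hpi)=A_{\rs}(\pi)-A_{\rs}(\hpi).
\]
The map $\varphi\mapsto A_\varphi(\pi)$ is linear, and $|A_\varphi(\pi)|\le2\|\varphi\|_\infty$.

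\paragraph{Notation.}
Let $\cN_u$ be the least number of closed sup-norm balls of radius $u$, with arbitrary centers, that cover $\cR$. For a confidence level $\delta\in(0,1/2]$, put
\[
H(u)=\log(2\cN_u/\delta),\qquad s(u)=\sqrt{e^RH(u)/N}.
\]
We write $\nu f=\int f\,\mathrm d\nu$ and $\|f\|_\nu=(\nu f^2)^{1/2}$. The symbol $\lesssim$ hides universal constants, and a subscript $p$ allows them to depend on $p$. As usual, suprema and selections are assumed measurable.

\section{A Test-based Maximin Objective}\label{sec:alg}

We keep the maximin form of pessimism and change the set available to the adversary. That set comes from applying one filter twice, on independent halves of the data.

\paragraph{Scales and cells.}
Suppose $\cN_{1/N}<\infty$. Among the numbers $2^{-k}\in[1/N,1]$, keep the smallest one for each value taken by the covering number. The resulting set $U$ satisfies
\begin{equation}\label{eq:grid}
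\sum_{u\in U}\cN_u^{-2}\le2,\qquad\text{and each }v\in[1/N,1]\text{ has some }u\in U\text{ with }u\le2v,\ \cN_u\le\cN_v .
\end{equation}
For each $u\in U$, fix a partition $\cP_u$ of $\cR$ into at most $\cN_u$ cells of sup-norm diameter at most $2u$. Let $B_u(r)$ be the cell containing $r$.

\paragraph{The filter.}
The input is a set $\cG\subseteq\cR$ and a sample $(z_i,y_i)_{i\le n}$. To each cell $B\in\cP_u$ that meets $\cG$, attach the compact convex set
\[
K_B=\overline{\mathrm{conv}}\big\{(\sigma(\Delta r(z_i)))_{i\le n}:r\in B\cap\cG\big\}\subset(0,1)^n .
\]
For $q\in(0,1)^n$ write $q_i(1)=q_i$ and $q_i(0)=1-q_i$. The sum of squared Hellinger distances is
\[
d(q,q')=\sum_{i=1}^n\Big(1-\sum_{y\in\{0,1\}}\sqrt{q_i(y)q_i'(y)}\Big).
\]
For each unordered pair of distinct cells $B,B'\in\cP_u$ that meet $\cG$, choose a minimizer $(q,q')$ of $d$ on $K_B\times K_{B'}$ without looking at the labels. Set
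\begin{equation}\label{eq:test}
T(B,B')=d(q,q')+\frac12\sum_{i=1}^n\log\frac{q_i'(y_i)}{q_i(y_i)},\qquad T(B',B)=2d(q,q')-T(B,B').
\end{equation}
A cell $B\in\cP_u$ is \emph{rejected} if $T(B,B')>3H(u)$ for some $B'$. The filter returns those $r\in\cG$ for which no cell $B_u(r)$, $u\in U$, is rejected.

\begin{algorithm}[h]
\caption{Maximin Objective with Multiscale Tests}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: dataset $\cD$, class $\cR$, level $\delta$, and $d_0,\pref,\pbase$.
\STATE Take disjoint subsamples $\cD_1,\cD_2$ of size $n=\lfloor N/2\rfloor$.
\STATE Compute $\cR_1=\mathrm{Filter}(\cR,\cD_1)$ and $\cR_2=\mathrm{Filter}(\cR_1,\cD_2)$.
\STATE \textbf{Output}: $\hpi\in\argmax_{\pi\in\Pi}\inf_{r\in\cR_2}A_r(\pi)$, or $\pref$ if $\cR_2$ is empty.
\end{algorithmic}
\end{algorithm}

If the last step is solved only approximately, its optimization error is added to the bounds below. Algorithm~\ref{alg} is a statistical procedure, and we do not claim that it is computationally efficient.

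\begin{remark}[Comparison with \citet{liu} and \citet{zhan}]
Let $\cL_\cD$ be the average negative log-likelihood. These two works maximize over $\pi\in\Pi$, respectively,
\begin{gather}
\min_{r\in\cR}\big\{\eta A_r(\pi)+\cL_\cD(r)\big\}-\eta\beta\,\EE_{d_0}\KL(\pi\|\pref),\label{eq:rpo}\\
\min\big\{A_r(\pi):r\in\cR,\ \cL_\cD(r)\le\textstyle\min_{\cR}\cL_\cD+\zeta\big\}.\label{eq:ball}
\end{gather}
Under either objective, a reward can make up for a large error on a rare, important prompt by slightly overfitting many common prompts. The test \eqref{eq:test} compares the \emph{closest} points of two cells, chosen before the labels are seen. Overfitting within a cell therefore earns nothing.
\end{remark}

\begin{remark}[Why two passes]
The tests average preference probabilities, while $A_r(\pi)$ is linear in rewards. The two kinds of averaging differ by a second-order term. The first pass shrinks the cells so that this term is small in the second pass.
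\end{remark}

\section{Theoretical Analysis}

Section~\ref{sec:upper} states the guarantee for Algorithm~\ref{alg}. Section~\ref{sec:lower} shows that it is optimal, and Section~\ref{sec:sep} shows that \eqref{eq:rpo} and \eqref{eq:ball} are not.

\subsection{Sample Complexity of Algorithm~\ref{alg}}\label{sec:upper}

\begin{assumption}[Reward class]\label{as}
We have $\rs\in\cR$, all members of $\cR$ take values in $[0,R]$, and $\cN_{1/N}<\infty$.
\end{assumption}

\begin{definition}[Partial coverage coefficients]
For $\pi\in\Pi$, consider the inequality
\begin{equation}\label{eq:cov}
A_\varphi(\pi)\le c\,\|\Delta\varphi\|_\mu .
\end{equation}
Let $C(\pi)$ be the least $c\ge0$ for which it holds for all $\varphi\in\rs-\cR$. Let $\bC(\pi)$ be the least $c\geq0$ for which it holds for all $\varphi\in\mathrm{span}(\rs-\cR)$. If no such $c$ exists, the coefficient is infinite.
\end{definition}

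The coefficient $C(\pi)$ is that of \citet{zhan} and \citet{liu}. Both coefficients concern only the comparator $\pi$ and the baseline. By Cauchy--Schwarz, $C(\pi)\le\bC(\pi)\le\|w_\pi\|_\mu$ whenever the density ratio $w_\pi=\mathrm d(d_0\otimes\pi\otimes\pbase)/\mathrm d\mu$ exists.

Call $\rs$ \emph{inner} if for each $r\in\cR$ there is $t>0$ with $\rs+t(\rs-r)\in\cR$. For instance, in the class of $L$-Lipschitz functions into $[0,R]$, a function is inner if its Lipschitz constant is below $L$ and its values stay away from $0$ and $R$.

\begin{proposition}[The coefficients agree on convex classes]\label{prop:inner}
If $\cR$ is convex and $\rs$ is inner, then $\bC(\pi)=C(\pi)$ for every $\pi$.
\end{proposition}
\begin{proof}
Inequality \eqref{eq:cov} is preserved by positive scaling, so it extends to the cone generated by $\rs-\cR$. This cone is convex because $\cR$ is, and symmetric because $\rs$ is inner. Hence it equals the span.
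\end{proof}

Our bound involves a curvature term and a design term,
\[
\Curv(u)=\Big(\int_0^uv\min\{v^2,s(v)^2\}\,\mathrm dv\Big)^{1/2},\qquad
\Des(u)=\int_0^u\min\Big\{1,\sqrt{H(v)/N}\Big\}\,\mathrm dv .
\]

\begin{theorem}[Suboptimality of Algorithm~\ref{alg}]\label{thm:main}
Under Assumption~\ref{as}, with probability at least $1-\delta$, the following hold simultaneously for all $\pi\in\Pi$ and all $u\in[1/N,1]$:
\begin{align}
\Gap^\pi(\hpi)&\lesssim C(\pi)\big(u+s(u)\big),\label{eq:a}\\
\Gap^\pi(\hpi)&\lesssim u+\bC(\pi)\big(s(u)+\Curv(u)+\Des(u)\big).\label{eq:b}
\end{align}
If $\cR$ is convex and $\rs$ is inner, then \eqref{eq:b} holds with $C(\pi)$ in place of $\bC(\pi)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Relation to \eqref{eq:source}]
Taking $u=1/N$ in \eqref{eq:a} gives
$\Gap^\pi(\hpi)\lesssim e^{R/2}C(\pi)\sqrt{\log(\cN_\varepsilon/\delta)/N}$.
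Up to a universal constant, Theorem~\ref{thm:main} is thus never worse than \eqref{eq:source}. Bound \eqref{eq:a} has the form one expects from a classical sieve argument. The new feature is in \eqref{eq:b}, where the term $u$ carries no coverage factor.
\end{remark}

\subsection{Minimax Rates for Nonparametric Reward Classes}\label{sec:lower}

Fix $p>0$, $R\ge2$, $C\ge1$ and $N\ge2$. An instance specifies $\cX,\cA,d_0,\pref,\pbase,\cR,\mu,\rs$ and a comparator $\pi\in\Pi$. We require Assumption~\ref{as} and
\begin{equation}\label{eq:entropy}
\log\cN_u\le u^{-p}\qquad\text{for all }u>0 .
\end{equation}
Up to a constant factor, H\"older classes of smoothness $\alpha$ in dimension $k$ satisfy \eqref{eq:entropy} with $p=k/\alpha$. The learner is told everything except $\mu$, $\rs$ and $\pi$.

The \emph{minimax gap} of a family of instances is the infimum of those $\epsilon$ for which some learner has $\mathbb P(\Gap^\pi(\hpi)>\epsilon)\le1/4$ on the whole family. Denote it by $\mathfrak M$ for the family $C(\pi)\le C$, and by $\overline{\mathfrak M}$ for the family $\bC(\pi)\le C$. Denote it by $\mathfrak M^{\mathrm{cvx}}$ for the family with $C(\pi)\le C$, convex $\cR$ and inner $\rs$.

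\begin{theorem}[Minimax rates]\label{thm:minimax}
Let $\xi=e^R/N$. Then
\begin{align}
\mathfrak M&\asymp_p\min\big\{1,\ C\xi^{\frac1{2+p}}\big\}&&\text{for all }p>0,\label{eq:m1}\\
\overline{\mathfrak M}&\asymp_p\min\big\{1,\ (C^2\xi)^{\frac1{2+p}}+C\xi^{\frac2{2+p}}+CN^{-\frac1p}\big\}&&\text{for }p\ne2,\label{eq:m2}\\
\mathfrak M^{\mathrm{cvx}}\asymp_p\overline{\mathfrak M}&\asymp_p\min\big\{1,\ (C^2\xi)^{\frac1{2+p}}\big\}&&\text{for }p<2.\label{eq:m3}
\end{align}
For $p=2$, the lower bound in \eqref{eq:m2} holds, and the upper bound holds with an extra factor $\log N$. For all $p$ we have $\mathfrak M^{\mathrm{cvx}}\le\overline{\mathfrak M}$. Algorithm~\ref{alg} with $\delta=1/4$ attains all the upper bounds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

In terms of sample size, a small gap $\epsilon$ costs $e^R(C/\epsilon)^{2+p}$ comparisons in \eqref{eq:m1}. In \eqref{eq:m2} it costs
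\[
\frac{e^RC^2}{\epsilon^{2+p}}+e^R\Big(\frac C\epsilon\Big)^{1+p/2}+\Big(\frac C\epsilon\Big)^p .
\]
The exponent of $C$ falls from $2+p$ to $\max\{2,p\}$. The lower bound in \eqref{eq:m1} also shows that $\bC(\pi)$ cannot be replaced by $C(\pi)$ in \eqref{eq:b} for arbitrary classes.

\subsection{Suboptimality of Likelihood-based Pessimism}\label{sec:sep}

\begin{theorem}[Separation]\label{thm:sep}
For each $p>0$ there is $N_0$ such that the following holds for all $N\ge N_0$ and $C\ge2$. There is an instance satisfying \eqref{eq:entropy}, with $R=2$, compact convex $\cR$, inner $\rs$ and $\bC(\pi)\le C$, on which with probability at least $9/10$
\[
\Gap^\pi(\widetilde\pi)\gtrsim_p\min\big\{1,\ CN^{-\frac1{2+p}}\big\}
\]
for every maximizer $\widetilde\pi$ of \eqref{eq:rpo} or \eqref{eq:ball}, simultaneously for all $\eta>0$, $\beta\ge0$ and $\zeta\ge0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sep}.
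\end{proof}

Data-dependent tuning is therefore covered. So is the minimax form of RPO over $\cR$, since \citet{liu} prove that its policy maximizes \eqref{eq:rpo} when $\cR$ is compact and convex. As an example, take $p=1$ and $C=N^{1/3}$. These methods then have a constant gap, while Algorithm~\ref{alg} has gap $O(N^{-1/9})$.

\section{Conclusions}

We determined how partial coverage, metric entropy and the reward range jointly govern offline RLHF. Constraining the adversary by multiscale tests attains the optimal rates, while a likelihood penalty or constraint can lose a polynomial factor. Three questions remain open. We do not know a training loss as simple as that of RPO with the same guarantee. A logarithmic gap remains at $p=2$. Finally, our lower bounds for the last two terms of \eqref{eq:m2} use nonconvex classes, so $\mathfrak M^{\mathrm{cvx}}$ may be smaller than $\overline{\mathfrak M}$ when $p>2$.

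\appendix

\section{Proofs for Sample Complexity Analysis}\label{app:main}

\subsection{Concepts}

Let $\mu_1,\mu_2$ be the empirical distributions of the $z_i$ in $\cD_1,\cD_2$, and let $f_r=\Delta(r-\rs)$. We use $|f_r|\le2R$, $R^2\le e^R$, $n\ge N/3$ and $H\ge1$ throughout. For a finitely supported probability measure $\lambda$ on $\cR$, define
\[
r_\lambda=\EE_{\rho\sim\lambda}[\rho],\qquad m_\lambda(z)=\sigma^{-1}\big(\EE_{\rho\sim\lambda}[\sigma(\Delta\rho(z))]\big).
\]

We use three standard inequalities \citep{blm,wainwright}. In them, $\widehat\mu$ is the empirical measure of $n$ independent draws from $\mu$, and $Z=\sup_{g\in\mathcal F}|\widehat\mu g-\mu g|$.
\begin{itemize}
\item \emph{Bernstein.} If $0\le g\le b$, then $|\widehat\mu g-\mu g|\le\frac12\mu g+2bt/n$ with probability at least $1-2e^{-t}$.
\item \emph{Symmetrization and Dudley's truncated integral.} Let $\widehat\cN(v)$ be the $L_2(\widehat\mu)$ covering number of $\mathcal F$, and let $\widehat b\ge\sup_{\mathcal F}\|g\|_{\widehat\mu}$. Then
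$\EE Z\lesssim\EE\int_0^{\widehat b}\min\{1,(\log(2\widehat\cN(v))/n)^{1/2}\}\,\mathrm dv$.
This is the usual bound $\inf_\alpha\{\alpha+\int_\alpha^{\widehat b}\cdots\}$, evaluated where the integrand crosses one.
\item \emph{Talagrand.} If $|g|\le b$ and $\|g\|_\mu\le\varsigma$ on $\mathcal F$, then $Z\lesssim\EE Z+\varsigma\sqrt{t/n}+bt/n$ with probability at least $1-e^{-t}$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The lemmas used here are proved in Appendix~\ref{app:lemmas}. Since $H$ is nonincreasing, a change of variables gives $\Curv(2v)\le4\Curv(v)$ and $\Des(2v)\le2\Des(v)$. By \eqref{eq:grid}, it therefore suffices to treat $u\in U$.

Apply Lemma~\ref{lem:filter} to the first pass, and to the second pass conditionally on $\cD_1$. Together with Lemma~\ref{lem:tails}, this gives an event $E$ of probability at least $1-3\delta/4$ on which all three conclusions hold. On $E$ we have $\rs\in\cR_2$, so
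$A_{\rs}(\hpi)\ge\inf_{\cR_2}A_r(\hpi)\ge\inf_{\cR_2}A_r(\pi)$. Hence
\begin{equation}\label{eq:pess}
\Gap^\pi(\hpi)\le\sup_{r\in\cR_2}A_{\rs-r}(\pi)\qquad\text{for all }\pi\in\Pi .
\end{equation}
Lemma~\ref{lem:tails} gives $\|f_r\|_\mu\lesssim u+s(u)$ for $r\in\cR_2\subseteq\cR_1$. This proves \eqref{eq:a} on $E$. We turn to \eqref{eq:b}.

\paragraph{Step 1: a truncated fourth moment.}
Work on $E$ and let $\rho\in\cR_1$. Lemma~\ref{lem:tails} and Markov's inequality give
\[
\mu_2(|f_\rho|>33v)\lesssim\min\{1,s(v)^2/v^2\}
\]
for $v\in[1/N,1]$. This also holds for $v<1/N$, because then $s(v)\ge v$. With $\psi_\rho=\min\{|f_\rho|,33u\}$ we obtain
\begin{equation}\label{eq:fourth}
\|\psi_\rho^2\|_{\mu_2}^2=4\cdot33^4\int_0^uv^3\mu_2(|f_\rho|>33v)\,\mathrm dv\lesssim\Curv(u)^2 .
\end{equation}

\paragraph{Step 2: from averaged probabilities to averaged rewards.}
Let $\lambda$ be finitely supported on $B\cap\cR_1$ for a cell $B\in\cP_u$. For $\rho,\rho'$ in its support, we have pointwise
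\[
|\Delta\rho-\Delta\rho'|\le\min\{4u,|f_\rho|+|f_{\rho'}|\}\le\psi_\rho+\psi_{\rho'} .
\]
Thus $\Var_{\rho\sim\lambda}(\Delta\rho)=\frac12\EE_{\rho,\rho'\sim\lambda}(\Delta\rho-\Delta\rho')^2\le2\EE_{\rho\sim\lambda}\psi_\rho^2$. Since $4u\le4$, Lemma~\ref{lem:sigmoid}(ii) applies at every $z$. Minkowski's inequality and \eqref{eq:fourth} then give
\begin{equation}\label{eq:curv}
\|m_\lambda-\Delta r_\lambda\|_{\mu_2}\lesssim\EE_{\rho\sim\lambda}\|\psi_\rho^2\|_{\mu_2}\lesssim\Curv(u).
\end{equation}

\paragraph{Step 3: splitting the error.}
Let $r\in\cR_2$. Lemma~\ref{lem:filter} for the second pass gives measures $\lambda$ on $B_u(\rs)\cap\cR_1$ and $\lambda'$ on $B_u(r)\cap\cR_1$ with $\|m_\lambda-m_{\lambda'}\|_{\mu_2}\le21s(u)$. By \eqref{eq:curv},
\begin{equation}\label{eq:close}
\|\Delta(r_\lambda-r_{\lambda'})\|_{\mu_2}\lesssim s(u)+\Curv(u).
\end{equation}
Also $\|\rs-r_\lambda\|_\infty\le2u$ and $\|r-r_{\lambda'}\|_\infty\le2u$. These two differences need no change of measure, so
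\begin{equation}\label{eq:split}
A_{\rs-r}(\pi)\le8u+A_{r_\lambda-r_{\lambda'}}(\pi).
\end{equation}
Let $\Phi(\pi,u)$ be the right side of \eqref{eq:b}. Fix $u\in U$ and $\pi$ with $\bC(\pi)<\infty$. Combine \eqref{eq:pess}, \eqref{eq:close}, \eqref{eq:split} and Lemma~\ref{lem:riesz}. For a universal constant $c_0$, this gives
\begin{equation}\label{eq:fixed}
\mathbb P\big(E\cap\{J(\hpi)\ge J(\pi)-c_0\Phi(\pi,u)\}\big)\ge1-\delta .
\end{equation}

\paragraph{Step 4: all comparators and scales.}
If $\bC$ is infinite on all of $\Pi$, there is nothing more to prove. Otherwise, $J^\circ=\sup_{\pi\in\Pi,u\in U}\{J(\pi)-c_0\Phi(\pi,u)\}$ is a finite deterministic number. Applying \eqref{eq:fixed} along a maximizing sequence gives $\mathbb P(E\cap\{J(\hpi)\ge J^\circ-1/k\})\ge1-\delta$ for every $k$. Letting $k\to\infty$ proves \eqref{eq:b} for all $(\pi,u)$ at once. The last claim of the theorem follows from Proposition~\ref{prop:inner}.
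\end{proof}

\subsection{Technical Lemmas}\label{app:lemmas}

\begin{lemma}[Sigmoid function]\label{lem:sigmoid}
(i) For $\theta,\theta'\in[-R,R]$,
\[
1-\sqrt{\sigma(\theta)\sigma(\theta')}-\sqrt{\sigma(-\theta)\sigma(-\theta')}\ge e^{-R}(\theta-\theta')^2/48 .
\]
(ii) If a random variable $\Theta$ takes values in an interval $I$ of length at most $4$, then
$|\sigma^{-1}(\EE\sigma(\Theta))-\EE\Theta|\le\frac12e^4\Var(\Theta)$.
\end{lemma}
\begin{proof}
(i) Let $\alpha(\theta)=\arcsin\sqrt{\sigma(\theta)}$. The left side equals $1-\cos(\alpha(\theta)-\alpha(\theta'))$. Now use $1-\cos t\ge t^2/3$ for $|t|\le\pi/2$, and $\alpha'=\frac12\sqrt{\sigma'}\ge\frac14e^{-R/2}$ on $[-R,R]$.

(ii) Since $|\sigma''|\le\sigma'$, we have $\max_I\sigma'\le e^4\min_I\sigma'$. Taylor's theorem gives $|\EE\sigma(\Theta)-\sigma(\EE\Theta)|\le\frac12\max_I\sigma'\cdot\Var(\Theta)$. Both $\EE\Theta$ and $\sigma^{-1}(\EE\sigma(\Theta))$ lie in $I$, so the mean value theorem finishes the proof.
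\end{proof}

\begin{lemma}[One pass of the filter]\label{lem:filter}
Run the filter on a fixed set $\cG\ni\rs$ and a sample of size $n$ with empirical measure $\widehat\mu$. With probability at least $1-\delta/4$, the reward $\rs$ survives and the following holds. For each survivor $r$ and each $u\in U$, there are finitely supported probability measures $\lambda$ on $B_u(\rs)\cap\cG$ and $\lambda'$ on $B_u(r)\cap\cG$ with $\|m_\lambda-m_{\lambda'}\|_{\widehat\mu}\le21s(u)$.
\end{lemma}
\begin{proof}
Condition on $z_1,\dots,z_n$. Let $B=B_u(\rs)$ and $q^\star=(\sigma(\Delta\rs(z_i)))_i\in K_B$. Let $(q,q')$ be the minimizer chosen for $B$ and another cell $B'$. The derivative of $d(\cdot,q')$ at $q$ in the direction $q^\star-q$ is nonnegative. This says that
\[
\sum_i\gamma_i\le\sum_i\sum_yq_i(y)\sqrt{\frac{q_i'(y)}{q_i(y)}}=n-d(q,q'),\qquad\text{where }\gamma_i=\sum_yq^\star_i(y)\sqrt{\frac{q_i'(y)}{q_i(y)}} .
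\]
The labels are independent and $\gamma_i\le e^{\gamma_i-1}$, so $\EE e^{T(B,B')}=e^{d(q,q')}\prod_i\gamma_i\le1$. By Markov's inequality and \eqref{eq:grid}, the probability that some cell of $\rs$ is rejected is at most
\begin{equation}\label{eq:union}
\sum_{u\in U}\cN_ue^{-3H(u)}\le\delta^3/4\le\delta/4 .
\end{equation}

Suppose $\rs$ and $r$ both survive, and let $B'=B_u(r)$. If $B'=B$, take $\lambda=\lambda'$. Otherwise $2d(q,q')=T(B,B')+T(B',B)\le6H(u)$, and Lemma~\ref{lem:sigmoid}(i) gives
\[
\frac1n\sum_i\big(\sigma^{-1}(q_i)-\sigma^{-1}(q_i')\big)^2\le\frac{144e^RH(u)}n\le432s(u)^2 .
\]
Since $432<21^2$, we may approximate $q$ and $q'$ by finite mixtures to obtain $\lambda$ and $\lambda'$.
\end{proof}

\begin{lemma}[Error tails at every scale]\label{lem:tails}
Outside an event of probability at most $\delta/4$, the conclusion of Lemma~\ref{lem:filter} for the first pass implies
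\[
\big\|(|f_r|-32v)_+\big\|_\nu\lesssim s(v)\qquad\text{for all }r\in\cR_1,\ v\in[1/N,1],\ \nu\in\{\mu,\mu_2\}.
\]
\end{lemma}
\begin{proof}
For $u\in U$ and $B\in\cP_u$, fix $r_B\in B$ in advance and let $g_B=(|f_{r_B}|-12u)_+^2\in[0,4e^R]$. For all $r\in B$,
\begin{equation}\label{eq:sandwich}
(|f_r|-16u)_+^2\le g_B\le(|f_r|-8u)_+^2 .
\end{equation}
Apply Bernstein's inequality with $t=3H(u)$ to every $g_B$ and to both subsamples. By \eqref{eq:union}, except with probability $\delta^3\le\delta/4$,
\[
|\mu_jg_B-\mu g_B|\le\tfrac12\mu g_B+72s(u)^2\qquad\text{for all }u\in U,\ B\in\cP_u,\ j\in\{1,2\}.
\]
Let $r\in\cR_1$ and $B=B_u(r)$, and take $\lambda,\lambda'$ from Lemma~\ref{lem:filter}. Since $\sigma$ is monotone, $|m_\lambda-\Delta\rs|\le4u$ and $|m_{\lambda'}-\Delta r|\le4u$ pointwise. Thus $(|f_r|-8u)_+\le|m_\lambda-m_{\lambda'}|$, which gives $\mu_1g_B\lesssim s(u)^2$. It follows that $\mu g_B\lesssim s(u)^2$, and then that $\mu_2g_B\lesssim s(u)^2$. The left inequality in \eqref{eq:sandwich} and \eqref{eq:grid} conclude the proof.
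\end{proof}

\begin{lemma}[Change of measure on the convex hull]\label{lem:riesz}
Fix $u\in U$ and $\pi$ with $\bC(\pi)<\infty$. With probability at least $1-\delta/4$, for all $\rho,\rho'\in\mathrm{conv}(\cR)$,
\[
A_{\rho-\rho'}(\pi)\lesssim\bC(\pi)\big(\|\Delta(\rho-\rho')\|_{\mu_2}+\Des(u)+s(u)\big).
\]
\end{lemma}
\begin{proof}
On $\mathrm{span}(\rs-\cR)$ we have $|A_\varphi(\pi)|\le\bC(\pi)\|\Delta\varphi\|_\mu$. By the Riesz theorem, there is a function $w$ with $\|w\|_\mu\le1$ such that $A_\varphi(\pi)=\bC(\pi)\,\mu(w\Delta\varphi)$ on this span.

Let $t=\log(12/\delta)\le3H(u)$, $b=\sqrt{n/t}$ and $\widetilde w=w\mathbf 1\{|w|\le b\}$. Then $\mu|w-\widetilde w|\le1/b$, and $R/b\lesssim s(u)$. Put $\omega=\|\widetilde w\|_{\mu_2}$. We have $\EE\omega\le1$, and Bernstein's inequality gives $\omega\le2$ with probability at least $1-2e^{-t}$.

Let $Z=\sup_{r\in\cR}|(\mu_2-\mu)(\widetilde wf_r)|$. In $L_2(\mu_2)$, the class $\{\widetilde wf_r\}$ has radius at most $2R\omega$, and it has a $4v\omega$-cover of size $\cN_v$. Dudley's bound gives
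\[
\EE Z\lesssim\EE[\omega]\int_0^R\min\big\{1,\sqrt{H(v)/N}\big\}\,\mathrm dv\le\Des(u)+R\sqrt{H(u)/N}\le\Des(u)+s(u).
\]
Moreover $|\widetilde wf_r|\le2Rb$ and $\|\widetilde wf_r\|_\mu\le2R$. By Talagrand's inequality, with probability at least $1-e^{-t}$,
\[
Z\lesssim\EE Z+R\sqrt{t/n}\lesssim\Des(u)+s(u).
\]
The process is affine in $r$, so its supremum over $\mathrm{conv}(\cR)$ is also $Z$. Therefore
\[
\mu\big(w\Delta(\rho-\rho')\big)\le2R/b+2Z+\omega\|\Delta(\rho-\rho')\|_{\mu_2}.
\]
This proves the claim, with failure probability $3e^{-t}=\delta/4$.
\end{proof}

\section{Proofs for Minimax Rates}\label{app:minimax}

\subsection{Upper Bounds in Theorem~\ref{thm:minimax}}

\begin{proof}
Take $\delta=1/4$, so that $H(v)\le4v^{-p}$ for $v\le1$. Condition \eqref{eq:entropy} forces $\cN_u=1$ at $u=2^{1/p}$. Hence $\cR$ has diameter $O_p(1)$, and \eqref{eq:pess} bounds the gap by $O_p(1)$. We may thus assume that the radii chosen below are at most one. They are at least $1/N$.

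For \eqref{eq:m1}, take $u=\xi^{1/(2+p)}$ in \eqref{eq:a}, so that $s(u)\le2u$.

For \eqref{eq:m2}, take $u=(C^2\xi)^{1/(2+p)}$ in \eqref{eq:b}, so that $Cs(u)\le2C\sqrt\xi\,u^{-p/2}=2u$. If $p<2$, both integrals converge at zero, and
\[
C\big(\Curv(u)+\Des(u)\big)\lesssim_pC\sqrt\xi\,u^{1-p/2}=u^2\le u .
\]
The gap is then $O_p(u)$. If $p\ge2$, split the integrals at $v_0=\xi^{1/(2+p)}$ and $v_1=N^{-1/p}$:
\[
\Curv(u)^2\le v_0^4+4\xi\int_{v_0}^1v^{1-p}\,\mathrm dv,\qquad
\Des(u)\le v_1+\frac2{\sqrt N}\int_{v_1}^1v^{-p/2}\,\mathrm dv .
\]
For $p>2$ these are $O_p(v_0^4)$ and $O_p(v_1)$. For $p=2$ each has an extra factor $O(\log N)$.

Finally, Proposition~\ref{prop:inner} gives $\mathfrak M^{\mathrm{cvx}}\le\overline{\mathfrak M}$, and hence the upper bounds in \eqref{eq:m3}.
\end{proof}

\subsection{Lower Bounds in Theorem~\ref{thm:minimax}}

From here on, $\kappa\in(0,1/8]$ is a sufficiently small constant depending only on $p$. A cube $[-h,h]^S$ has logarithmic covering number at most
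\begin{equation}\label{eq:cube}
S\log\lceil h/u\rceil\le S(2h/u)^p/p .
\end{equation}

\begin{proof}
All instances have responses $\{\sfa,\sfb,\sfc,\sfo\}$, a finite prompt set, uniform $d_0$ and $\pref$, and a baseline that always plays $\sfb$. For functions $t,g:\cX\to[-\frac14,\frac14]$, define a reward $r_{t,g}$ with values in $[0,R]$ by
\[
r_{t,g}(x,\sfa)=R-\tfrac14+t(x),\quad r_{t,g}(x,\sfb)=R-\tfrac14,\quad r_{t,g}(x,\sfc)=R-1+g(x),\quad r_{t,g}(x,\sfo)=0 .
\]
The responses $\sfc$ and $\sfo$ are worse than $\sfb$ by at least $1/2$. The logit of the pair $(\sfc,\sfo)$ lies in $I=[R-\frac54,R-\frac34]$. On this interval,
\begin{equation}\label{eq:I}
\tfrac14e^{-R}\le\sigma'\le4e^{-R},\qquad\max_I\sigma'\le e^{1/2}\min_I\sigma',\qquad-\sigma''(\theta)=\sigma'(\theta)\tanh(\theta/2)\ge\sigma'(\theta)/3 .
\end{equation}

\paragraph{Label noise: the term $(C^2\xi)^{1/(2+p)}$.}
Let $u_0=\min\{1,(C^2\xi)^{1/(2+p)}\}$, $S=\lceil u_0^{-p}\rceil$ and $\epsilon=\kappa u_0$. Take $\cX=\{1,\dots,S\}$ and $\cR=\{r_{g,g}:g\in[-2\epsilon,2\epsilon]^S\}$. This class is convex, and it satisfies \eqref{eq:entropy} by \eqref{eq:cube}. The true $g$ ranges over $\{\pm\epsilon\}^S$, and these rewards are inner.

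Data prompts are uniform. The compared pair is $(\sfc,\sfo)$ with probability $C^{-2}$, and $(\sfb,\sfo)$ otherwise. Let $\pi$ be the optimal policy, which plays only $\sfa$ and $\sfb$. An element $\varphi$ of the span equals some $h(x)$ at $\sfa,\sfc$ and zero at $\sfb,\sfo$. So $A_\varphi(\pi)\le\|h\|_{d_0}=C\|\Delta\varphi\|_\mu$, that is, $\bC(\pi)\le C$.

Consider two truths that differ at one prompt. By \eqref{eq:I}, the KL divergence between their data laws is at most
\[
\frac N{C^2S}\cdot\frac12\cdot4e^{-R}(2\epsilon)^2=\frac{8\epsilon^2}{C^2\xi S}\le8\kappa^2\le\frac18 .
\]
Their total variation distance is thus at most $1/4$. Let $W\in[0,1]$ be the probability that $\hpi$ plays a suboptimal response at $x\sim d_0$. Then $\Gap^\pi(\hpi)\ge\epsilon W$. Draw the truth uniformly and pair the truths at each prompt, as in Assouad's lemma. This gives $\EE W\ge\frac12(1-\frac14)=\frac38$, and hence $\mathbb P(W\ge\frac18)\ge\frac27>\frac14$. Therefore
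\[
\overline{\mathfrak M}\ge\mathfrak M^{\mathrm{cvx}}\ge\kappa u_0/8 .
\]

\paragraph{A common construction for the other bounds.}
Let $0<v,\epsilon\le\kappa$ and $|g_0|\le v$. Put $M=\lfloor\exp(v^{-p})\rfloor-1$, which is at least $4\exp(v^{-p}/2)$ for small $\kappa$. Take $\cX=\{\pm1\}^M$ and $\cR=\{r_0,\dots,r_M\}$, where
\[
r_0:\ t\equiv\epsilon,\ g\equiv g_0,\qquad\qquad r_j:\ t\equiv-\epsilon,\ g(x)=vx_j\quad(1\le j\le M).
\]
We have $\cN_u\le M+1$ for $u<v$, $\cN_u\le2$ for $u\ge v$, and $\cN_u=1$ for $u\ge1/4$. So \eqref{eq:entropy} holds.

The compared pair is always $(\sfc,\sfo)$. Under $r_j$ with $j\ge1$, the comparator is the baseline, so both coverage coefficients vanish. Under $r_0$, data prompts are uniform and the comparator always plays $\sfa$. In that case $\|\Delta(r_0-r_j)\|_\mu\ge v$. Moreover, $\varphi=\sum_j\alpha_j(r_0-r_j)$ has $A_\varphi(\pi)=2\epsilon\sum_j\alpha_j$ and $\mu(\Delta\varphi)=g_0\sum_j\alpha_j$. Hence
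\begin{equation}\label{eq:lowcov}
C(\pi)\le2\epsilon/v,\qquad\bC(\pi)\le2\epsilon/|g_0| .
\end{equation}

Let $P_j$ be the law of one observation in instance $j$, and let $L_j=\mathrm dP_j/\mathrm dP_0$. Suppose that for $j,k\ge1$,
\begin{equation}\label{eq:orth}
\EE_{P_0}[L_jL_k]=1+\gamma\mathbf 1\{j=k\},\qquad\text{with }N\gamma\le v^{-p}/2 .
\end{equation}
Then $\chi^2(M^{-1}\sum_{j\ge1}P_j^{\otimes N}\,\|\,P_0^{\otimes N})=((1+\gamma)^N-1)/M\le1/4$, so the total variation distance is at most $1/4$. Let $\widehat q=\EE_{d_0}\hpi(\sfa|x)$. The gap is at least $\epsilon(1-\widehat q)$ under $r_0$, and at least $\epsilon\widehat q$ under each other $r_j$. Considering the event $\{\widehat q\ge1/2\}$, we find an instance where the gap is at least $\epsilon/2$ with probability at least $3/8$. It remains to choose the parameters.

\paragraph{The rate $C\xi^{1/(2+p)}$ in \eqref{eq:m1}.}
Let data prompts be uniform in every instance, and let $\theta_0=R-1$. Define $g_0\in[-v,v]$, $\bar q$ and $h$ by
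\[
\sigma(\theta_0+g_0)=\bar q=\frac{\sigma(\theta_0+v)+\sigma(\theta_0-v)}2,\qquad h=\frac{\sigma(\theta_0+v)-\sigma(\theta_0-v)}2 .
\]
Then $L_j=1+x_jh(y-\bar q)/(\bar q(1-\bar q))$. The identity in \eqref{eq:orth} holds with $\gamma=h^2/(\bar q(1-\bar q))$, which is at most $64e^{-R}v^2$ by \eqref{eq:I}. Thus \eqref{eq:orth} holds whenever $v\le\kappa\xi^{1/(2+p)}$. Choose $v=\kappa\min\{\xi^{1/(2+p)},1/C\}$ and $\epsilon=Cv/2$. By \eqref{eq:lowcov} we have $C(\pi)\le C$, which proves the lower bound in \eqref{eq:m1}.

\paragraph{Curvature: the term $C\xi^{2/(2+p)}$.}
Keep the same data laws and the same definition of $g_0$. By \eqref{eq:I}, $\sigma(\theta_0)-\bar q\ge v^2\min_I\sigma'/6$. Hence $|g_0|\ge e^{-1/2}v^2/6\ge v^2/10$. Choose $v=\kappa\min\{\xi^{1/(2+p)},C^{-1/2}\}$ and $\epsilon=Cv^2/20$. Then $\bC(\pi)\le C$, and so $\overline{\mathfrak M}\gtrsim_p\min\{1,C\xi^{2/(2+p)}\}$.

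\paragraph{Unknown data distribution: the term $CN^{-1/p}$.}
Let $g_0=v$. In instance $j\ge1$, draw data prompts uniformly from $\{x:x_j=1\}$. Every observed label then has mean $\sigma(\theta_0+v)$ in all instances. So $L_j=1+x_j$ and $\gamma=1$. Choose $v=\kappa\min\{N^{-1/p},1/C\}$ and $\epsilon=Cv/2$. Then \eqref{eq:orth} holds and $\bC(\pi)\le C$, so $\overline{\mathfrak M}\gtrsim_p\min\{1,CN^{-1/p}\}$.

The largest of the three lower bounds on $\overline{\mathfrak M}$ gives \eqref{eq:m2}. The label noise bound gives \eqref{eq:m3}.
\end{proof}

\section{Proofs for Suboptimality of Likelihood-based Pessimism}\label{app:sep}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We build a class on which the maximum likelihood estimate undervalues the better response. Pessimism then cannot correct the mistake.

\paragraph{The instance.}
Let $S=\lceil N^{p/(2+p)}\rceil$ and $v=\kappa\min\{N^{-1/(2+p)},1/C\}$, so that $v\le\kappa\sqrt{S/N}$. The prompts are $0,1,\dots,S$ and the responses are $\sfa,\sfb$. The class $\cR$ consists of the rewards
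\[
r(x,\sfb)=1,\qquad r(0,\sfa)=1+C(v/2-t),\qquad r(j,\sfa)=1+g_j\quad(1\le j\le S),
\]
with $|g_j|\le t\le v$ for all $j$. It is compact and convex, with values in $[0,2]$. By \eqref{eq:cube}, $\log\cN_u\le3(2\kappa)^pu^{-p}/p$, so \eqref{eq:entropy} holds. The truth is the inner point $t=v/4$, $g=0$.

The data prompt is $0$ with probability $C^{-2}$, and is otherwise uniform on $\{1,\dots,S\}$. The compared pair is $(\sfa,\sfb)$. Let $d_0$ be the point mass at $0$, and let $\pref$ be uniform. The baseline plays $\sfb$, and the comparator $\pi$ plays $\sfa$. Then $\bC(\pi)\le C$, and every policy $\widetilde\pi$ has
\begin{equation}\label{eq:sepgap}
\Gap^\pi(\widetilde\pi)=\frac{Cv}4\big(1-\widetilde\pi(\sfa|0)\big).
\end{equation}

\paragraph{A condition under which the likelihood prefers $t>v/2$.}
Let $W_x$ be the sum of $2y_i-1$ over the samples with prompt $x$, and let $n_0$ count the samples with prompt $0$. Put
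\[
W=\sum_{j=1}^S|W_j|,\qquad Z=W-CW_0,\qquad N'=N+C^2n_0 .
\]
A sample with logit $\theta$ has loss $\log2-(2y-1)\theta/2+\log\cosh(\theta/2)$, and $0\le\log\cosh(\theta/2)\le\theta^2/8$. Consider
\[
F(t,g)=N\cL_\cD(r)-N\log2+CvW_0/4,
\]
which has the same minimizers as $\cL_\cD$. We have $F(t,g)\ge-tZ/2$ on the whole class. At $t=v$ and $g_j=v\,\mathrm{sign}(W_j)$ we have $F\le-vZ/2+v^2N'/8$. If
\begin{equation}\label{eq:event}
Z>vN'/2,
\end{equation}
this last value is below $-vZ/4$. Every minimizer of $\cL_\cD$ then has $t>v/2$.

\paragraph{The condition is likely to hold.}
For $j\ge1$, $W_j$ is a sum of independent symmetric variables in $\{0,\pm1\}$. Its variance $m$ satisfies $m\ge N/(2S)\ge1$ for large $N$, and $\EE W_j^4\le m+3m^2\le4m^2$. H\"older's inequality gives $\EE|W_j|\ge m^{3/2}/(\EE W_j^4)^{1/2}\ge\sqrt m/2$. Hence $\EE W\ge\sqrt{NS/8}$. Replacing one sample changes $W$ by at most $2$, so $\Var(W)\le2N$ by the Efron--Stein inequality. Chebyshev's inequality gives
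\[
\mathbb P\big(W\le\sqrt{NS/32}\big)\le64/S .
\]
Next, $0\le\EE[CW_0]\le Nv/8$, $\Var(CW_0)\le N$ and $\EE N'=2N$. Therefore
\[
\EE\big[C|W_0|+vN'/2\big]\le\sqrt N+2Nv\le(S^{-1/2}+2\kappa)\sqrt{NS}.
\]
By Markov's inequality, \eqref{eq:event} fails with probability at most $64/S+\sqrt{32}(S^{-1/2}+2\kappa)$. This is at most $1/10$ for small $\kappa$ and large $N$.

\paragraph{No tuning helps.}
Assume \eqref{eq:event}, and let $\widehat r$ minimize $\cL_\cD$. Write $\theta(r)=r(0,\sfa)-r(0,\sfb)$, so that $\theta(\widehat r)<0$. Both objectives depend on a policy $\widetilde\pi$ only through $q=\widetilde\pi(\sfa|0)$, and $A_r(\widetilde\pi)=q\theta(r)$.

The feasible set in \eqref{eq:ball} contains $\widehat r$. That objective is thus negative for $q>0$ and zero at $q=0$. Its maximizers have $q=0$.

For \eqref{eq:rpo}, let $G(q)=\min_r\{\eta q\theta(r)+\cL_\cD(r)\}$. This function is concave, and $G(q)\le G(0)+\eta q\theta(\widehat r)<G(0)$ for $q>0$. So $G$ is strictly decreasing on $[0,1]$. The KL penalty is nondecreasing on $[1/2,1]$, so every maximizer has $q\le1/2$.

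In both cases \eqref{eq:sepgap} gives $\Gap^\pi(\widetilde\pi)\ge Cv/8=\frac\kappa8\min\{1,CN^{-1/(2+p)}\}$. The event \eqref{eq:event} does not depend on $\eta$, $\beta$ or $\zeta$, which completes the proof.
\end{proof}

\end{document}
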